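# The Exact Rate of Monoscale Ridge Frames for Images with Edges

Claude

*Autonomous unpublished manuscript*

Candès showed that ridgelets localized to about $m$ congruent squares, together with one coarse layer, approximate smooth images with $C^3$ edges to squared error $O(m^{-3/2})$ using $m$ terms. This paper determines how far that design can be improved.

We consider frames made of a coarse layer of dimension at most $m$ and one layer of ridge functions with arbitrary profiles. The ridge functions are localized by Lipschitz windows to $M$ parallelograms of bounded total area, fixed before the image is seen. The images are $C^2$ apart from a bounded number of $C^s$ edges, which may cross or touch; $s\ge2$ is an integer. For $m^\delta\le M\le m^{2s/(2s-1)-\delta}$, the best worst-case squared error obtained by keeping the $m$ largest coefficients has the exact order
$$m^{-1}M^{-1+1/(2s)}.$$
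With $m$ cells and $C^3$ edges this is $m^{-11/6}$. It is attained by ordinary ridgelets on thin cells whose slope turns faster than any edge of the model. We also show that $m^{-3/2}$ is sharp for the original squares, and that $7/4$ is the limiting exponent for squares of any size.

**Key Words and Phrases.** Edges. Partitioning. Ridge functions. Ridgelets. Radon transform. Thresholding. Lower bounds.

## 1 Introduction

In [3], Candès proposed to represent an image by cutting it into squares of a single size and expanding each piece in ridgelets. The scheme involves three choices: the ridge functions, the coarse layer, and the partition. This paper shows that changing the first two cannot improve the rate of thresholding, and it finds the optimal choice of the third.

### 1.1 The problem of edges

Fix an integer $s\ge2$ and a number $A\ge4$. An *edge fragment* is a function
$$F\,1_{\{x_2>g(x_1)\}}\ \text{ (horizontal)}\qquad\text{or}\qquad F\,1_{\{x_1>g(x_2)\}}\ \text{ (vertical)}.$$
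Here $F$ is supported in $[1/10,9/10]^2$ with $\|F\|_{C^2}\le A$, and $g\in C^s[0,1]$ obeys
$$|g'|\le2,\qquad |g^{(k)}|\le A\quad(2\le k\le s).$$
Our model $\mathcal F_s(A)$ consists of the sums of at most $A$ fragments.

Smooth functions are fragments, as one sees by taking $g=-1$. By a partition of unity, a piecewise $C^2$ image supported in $[1/10,9/10]^2$, with a jump along a simple closed $C^s$ curve, lies in $\mathcal F_s(A)$ for some $A$. The edges of different fragments may cross or run close together.

### 1.2 Earlier work

For $C^3$ edges, [3] improves the wavelet rate $m^{-1}$ to $m^{-3/2}$. It gives no lower bound, and it anticipates that $C^2$ edges should suffice. Curvelets [4] and shearlets [9] later reached $m^{-2}(\log m)^3$ by using elements of all dyadic lengths. The exponent 2 is the benchmark for piecewise $C^2$ images [8].

The closest lower bounds that we know are the following. Schäfer [11] limits the rates of $\alpha$-curvelets on curved edges, including the ridgelet case $\alpha=0$. Oskolkov [10] bounds the approximation of radial functions by global ridge functions on a disk. Neither result optimizes over the localization.

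Davydov [6] found that cutting squares into thin slabs improves approximation by piecewise constants; see also [7]. Our cells resemble his. His slabs, however, are aligned with the function being approximated. Ours are fixed in advance and are designed to be misaligned with every edge.

### 1.3 Localized ridge frames

Let $S=[-1,1]^2$. A *cell* is a parallelogram $Q=T_Q(S)$, where $T_Q$ is an invertible affine map. Its *length* $b_Q$ and *width* $h_Q\le b_Q$ are the singular values of the linear part of $T_Q$, so that $|Q|=4b_Qh_Q$. Put $Q^*=T_Q(\frac43S)$. All functions are real.

**Definition 1.1** *A* **monoscale ridge frame** *with constant $B\ge1$ and budget $m$ is given by the following data.*

1. *Finitely many cells, with $b_Q\le B$ and $\sum_Q|Q|\le B$.*
2. *Windows $w_Q$ supported in $Q$, such that $|w_Q|\le1$, $w_Q\circ T_Q$ is $B$-Lipschitz on $\mathbb R^2$, and $\sum_Qw_Q^2=1$ on $[0,1]^2$.*
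3. *For each cell, a frame $(\psi_{Q,\alpha})_\alpha$ of $L_2(Q^*)$ with bounds $1/B$ and $B$, whose elements are ridge functions $\pi(u\cdot x)$. Each element has its own direction $u$ and profile $\pi$.*
4. *At most $m$ orthonormal functions $\varphi_k\in L_2[0,1]^2$. The projector onto their span is denoted by $P$.*

*The coefficient sequence $a(f)$ consists of the numbers $\langle f,\varphi_k\rangle$ and $\langle(I-P)f,w_Q\psi_{Q,\alpha}\rangle$.*

These are the coefficients of a frame of $L_2[0,1]^2$ with bounds $1/B$ and $B$. The transform of [3, Section 3] is an example, with square cells of side about $m^{-1/2}$.

Let $f_m$ be the reconstruction from the $m$ largest coefficients with the canonical dual frame. Write $\operatorname{tail}_m(a)=\sum_{n>m}|a|_{(n)}^2$, where $|a|_{(n)}$ is the $n$th largest entry of $|a|$. We measure a frame by
$$\mathcal E=\sup_{f\in\mathcal F_s(A)}\|f-f_m\|_2^2,\qquad \mathcal T=\sup_{f\text{ a single fragment}}\operatorname{tail}_m(a(f)).$$
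The tail is the quantity estimated in [3, (3.5)].

### 1.4 Achievements

Let $m^\delta\le M\le m^{2s/(2s-1)-\delta}$. Among frames with at most $M$ cells and a fixed, sufficiently large constant $B$, the infima of $\mathcal E$ and of $\mathcal T$ are both of order
$$m^{-1}M^{-1+1/(2s)}.\tag{1.1}$$
No logarithm is lost. The table lists the consequences, together with our results for squares.

| Cells allowed | Best squared error |
|---|---|
| squares of side about $m^{-1/2}$, as in [3] | $\asymp m^{-3/2}$ |
| bounded aspect ratio, any number and sizes | $m^{-7/4+o(1)}$ |
| $m$ parallelograms, $C^2$ edges | $\asymp m^{-7/4}$ |
| $m$ parallelograms, $C^3$ edges | $\asymp m^{-11/6}$ |

Two comments are in order.

1. A single tiling can come arbitrarily close to the curvelet exponent 2. The number of cells needed for error $m^{-2+o(1)}$ is $m^{2s/(2s-1)+o(1)}$.

2. Informally, the error is governed by the chord of a cell in the direction of the edge. A cell of width $h$ has a chord of length about $h$ or more in every direction, and this costs $h/m$. A thin cell has short chords in most directions, but an edge can oscillate along its long axis. The rate (1.1) balances these two obstructions.

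Section 2 contains two local estimates, and Section 3 gives the construction and the theorems. Sections 4 and 5 prove the upper and lower bounds. Constants $c,C$ may depend on $s,A,B,\delta$ and on fixed auxiliary functions, but not on $m$, $M$, the cells or the image.

## 2 Representation of thin objects

For a unit vector $u$, let $\mathcal R_u\phi(t)$ be the integral of $\phi$ over the line $u\cdot x=t$. Thus $\langle\phi,\pi(u\cdot x)\rangle=\int\pi\,\mathcal R_u\phi$.

### 2.1 The Radon transform of a ribbon

Fix a nonzero $\chi\in C_c^\infty(-1/20,1/20)$ with $0\le\chi\le1$. For small $\eta>0$, define the signed ribbon
$$\Phi(x)=\operatorname{sgn}(x_2-x_1^2)\,1_{\{|x_2-x_1^2|<\eta\chi(x_1)\}}.$$
It is supported in $[-1/20,1/20]^2$, and $\|\Phi\|_2^2\asymp\eta$. Almost everywhere,
$$\Phi=2\cdot1_{\{x_2>x_1^2\}}-1_{\{x_2>x_1^2+\eta\chi(x_1)\}}-1_{\{x_2>x_1^2-\eta\chi(x_1)\}}.\tag{2.1}$$

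**Lemma 2.1** *For each $u$ there is a number $t_u$ with the following property. If $|w|\le1$ and $w$ is $\Lambda$-Lipschitz, then*
$$|\mathcal R_u(w\Phi)(t)|\le C\eta^{1/2}Y^{-3/2}+C\Lambda\eta\,Y^{-1},\qquad Y=1+|t-t_u|/\eta.$$
*The left-hand side vanishes for $|t-t_u|>1$.*

**Proof of Lemma.** Consider a line $x_2=\xi x_1+\xi_0$. On it, $x_2-x_1^2$ has the form $q(x_1)=\Delta-(x_1-\xi/2)^2$, and the transform equals
$$R=(1+\xi^2)^{1/2}\int\operatorname{sgn}(q)\,1_{\{|q|<\eta\chi\}}\,W\,dx_1,$$
where $|W|\le1$ and $W$ is $\Lambda(1+\xi^2)^{1/2}$-Lipschitz.

Suppose that $\Delta\ge4\eta$. The integrand lives within distance $d=\eta/\sqrt\Delta$ of the two roots of $q$. Within this distance of a root $x_0$,
$$|q(x_1)|=2\sqrt\Delta\,|x_1-x_0|+O(d^2),\qquad \eta\chi(x_1)=\eta\chi(x_0)+O(\eta d).$$
The domain of integration near $x_0$ therefore differs from an interval centered at $x_0$ by a set of measure $O((d^2+\eta d)/\sqrt\Delta)$. On the centered interval, $\operatorname{sgn}q$ is odd about $x_0$. Hence
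$$|R|\le C(1+\xi^2)^{1/2}\eta^2(\Delta^{-3/2}+\Delta^{-1})+C\Lambda(1+\xi^2)\eta^2\Delta^{-1}.\tag{2.2}$$

If $|\xi|\le1$, let $t_u$ correspond to the tangent of slope $\xi$ to the parabola. Then $|t_u|\le1/4$ and $|t-t_u|\asymp|\Delta|$, and $\Delta\le C$ for lines meeting the ribbon. The claim follows from (2.2) when $\Delta\ge4\eta$. For $-\eta\le\Delta<4\eta$, the domain of integration has length $O(\sqrt\eta)$. For $\Delta<-\eta$ it is empty.

If $|\xi|>1$, put $t_u=0$. A line meeting the ribbon has $\Delta\ge\xi^2/8$, so (2.2) gives $|R|\le C(1+\Lambda)\eta^2$. This suffices because $Y\le2/\eta$. The same bound holds on vertical lines by oddness. ∎

We record three consequences:
$$\|\mathcal R_u(w\Phi)\|_2^2\le C\eta^2(1+\Lambda^2\eta),\tag{2.3}$$
$$|\mathcal R_u(w\Phi)|\le C\eta^{1/2}Y^{-3/2}\quad\text{if }\Lambda\le C,\tag{2.4}$$
$$\|\widehat\Phi\|_\infty\le\sup_u\|\mathcal R_u\Phi\|_1\le C\eta^{3/2}.\tag{2.5}$$
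For (2.4), use again that $Y\le2/\eta$ on the support.

### 2.2 Ridgelet analysis of a bump

For the upper bounds we fix a ridgelet frame of $L_2(\frac43S)$,
$$\psi_\alpha(y)=2^{j/2}\psi(2^ju_{j,\ell}\cdot y-kt_0),\qquad\alpha=(j,\ell,k),\quad j\ge j_0.$$
The unit vectors $u_{j,\ell}$ are equispaced with step comparable to $2^{-j}$, and $\widehat\psi\in C_c^\infty(\mathbb R\setminus\{0\})$. At the coarsest scale the profile may be a Schwartz function without vanishing moments. For suitable profiles and fine enough sampling, such a system is a frame [1, 2].

Let $0<p<1$ and $D=\lceil4/p\rceil$. Given a convex body $K=-K$, call $\phi$ a *$K$-bump* if it is supported in a translate of $CK$ and
$$|\partial_{v_1}\cdots\partial_{v_k}\phi|\le C\qquad(v_1,\dots,v_k\in K,\ 0\le k\le D).$$
This notion is affine invariant. The product of a $K$-bump and a $K'$-bump is a $(K\cap K')$-bump.

**Lemma 2.2** *If $K\subset S$ and $\phi$ is a $K$-bump, then*
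$$\sum_\alpha|\langle\phi,\psi_\alpha\rangle|^p\le C(\operatorname{diam}K)^{p/2-1}|K|^{p/2}.$$

**Proof of Lemma.** By John's theorem, we may take $K$ to be an ellipse with semi-axes $\rho\ge\tau$. Put $d(u)=\max_{v\in K}u\cdot v$. Then $d(u)\asymp\tau+\rho|\sin\vartheta|$, where $\vartheta$ is the angle between $u$ and the minor axis.

The function $\mathcal R_u\phi$ is supported in an interval of length $Cd(u)$. Chords of $K$ orthogonal to $u$ have length at most $C|K|/d(u)$, and $\mathcal R_u\partial_v\phi=(u\cdot v)(\mathcal R_u\phi)'$. Thus
$$|(\mathcal R_u\phi)^{(k)}|\le C|K|\,d(u)^{-1-k},\qquad k\le D.$$
Integrate by parts $D$ times if $j>j_0$ and $2^jd(u_{j,\ell})>1$, and estimate directly otherwise. Since $(D+1)p\ge4$, we obtain
$$\sum_k|\langle\phi,\psi_{j,\ell,k}\rangle|^p\le C(2^{j/2}|K|)^p\,(1+2^jd(u_{j,\ell}))^{-3}.$$
The sum of the last factor over $\ell$ is at most $C\rho^{-1}(1+2^j\tau)^{-1}$. Summing over $j$ gives $C|K|^p\rho^{-1}\tau^{-p/2}$, which is the claim since $|K|\asymp\rho\tau$. ∎

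## 3 Main Result

We first describe the frames that attain the bounds. Fix $0<\delta<1$, and put $p=\delta/(4s)$ and $D=\lceil4/p\rceil$.

Choose $\nu\in C_c^\infty(-1,1)$ with $\sum_i\nu(t-i)^2=1$. Given $0<h\le b\le1$ and slopes $\theta_i\in[0,1/4)$, define
$$w_Q(x)=\nu\Big(\frac{x_1}b-i\Big)\,\nu\Big(\frac{x_2-\theta_ix_1}h-i'\Big),\qquad i,i'\in\mathbb Z.$$
The two arguments of $\nu$ are the coordinates of $T_Q^{-1}x$. The cells with a given $i$ form *column $i$*. We retain the $O(1/(bh))$ cells that meet the unit square, and set
$$\psi_{Q,\alpha}=(bh)^{-1/2}\,\psi_\alpha\circ T_Q^{-1}.$$

Let $\sigma$ be the smallest power of 2 with $\sigma^{-2}\le m/2$. The coarse layer consists of those tensor-product Daubechies scaling functions at scale $\sigma$ that are supported in the unit square. We take them of class $C^D$ and reproducing affine functions [5]. There are at most $m/2$ of them.

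We use two choices of the parameters.

- The **square frame** has $b=h$ and $\theta_i=0$.
- The **sawtooth frame** has $h=b^{2s-1}$ and $\theta_i=\theta(ib)$, where $\theta(t)=2At\bmod\frac14$.

Both satisfy Definition 1.1 with an absolute constant $B$.

**Theorem 3.1**

*(i) If $1\le M\le m^{2s/(2s-1)}$, every monoscale ridge frame with constant $B$, budget $m$ and at most $M$ cells obeys*
$$\min(\mathcal E,\mathcal T)\ge c\,m^{-1}M^{-1+1/(2s)}.$$

*(ii) If $m^\delta\le M\le m^{2s/(2s-1)-\delta}$ and $m$ is large, there is a sawtooth frame with at most $M$ cells for which*
$$\max(\mathcal E,\mathcal T)\le C\,m^{-1}M^{-1+1/(2s)}.$$

**Theorem 3.2** *Let $m$ be large.*

*(i) If all cells of a monoscale ridge frame have width at least $h$, where $1/m\le h\le1$, then $\min(\mathcal E,\mathcal T)\ge c\,h/m$.*

*(ii) If all cells obey $b_Q\le Bh_Q$, then $\min(\mathcal E,\mathcal T)\ge c\,m^{-7/4}$, whatever their number and sizes.*

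*(iii) The square frame with $m^{-3/4+\delta}\le h\le m^{-\delta}$ obeys $\max(\mathcal E,\mathcal T)\le C\,h/m$.*

## 4 Proof of the Upper Bounds

For Theorem 3.1(ii), take $b=C_0M^{-1/(2s)}$, with $C_0$ so large that there are at most $M$ cells. In both theorems the goal is then the bound $Ch/m$. In both, for large $m$, we have $h\ge1/m$ and
$$N:=bm+h^{-1}(1+\sigma/b)\le Cm^{1-2p}.\tag{4.1}$$
For the sawtooth frame we have used $b=h^{1/(2s-1)}\ge m^{-1/3}\ge\sigma$.

**Proposition 4.1** *The ridgelet coefficients $\langle(I-P)f,w_Q\psi_{Q,\alpha}\rangle$ of a fragment split as $a'+a''$, where*
$$\|a'\|_{\ell_p}^p\le Cm\,(h/m^2)^{p/2},\qquad\|a''\|_{\ell_2}^2\le Ch/m.$$

Throughout the proof $m$ is large. In particular $b$ is small, and $(I-P)f$ is supported in $[1/20,19/20]^2$.

### 4.1 The angle between the edge and the cells

Put $\beta=h/b$. The norm associated with the cells of column $i$ is
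$$\|v\|_i=\max\big(|v_1|/b,\ |v_2-\theta_iv_1|/h\big).$$
Let $v(t)$ be the tangent vector of the edge: $(1,g'(t))$ for a horizontal fragment and $(g'(t),1)$ for a vertical one.

A *piece* consists of an interval $J\subset[0,1]$, a set $\mathcal C_J$ of columns, a cutoff $\zeta_J$, and numbers $\gamma_J\ge\beta$ and $r_J\in[c\beta,C]$. The cutoff is a function of the argument of $g$. It is supported in $J$ and obeys $|\zeta_J^{(k)}|\le C|J|^{-k}$ for $k\le D$. We require
$$h\|v(t)\|_i\ge c\gamma_J,\qquad|g''(t)|\le C\gamma_J/r_J\qquad(t\in J,\ i\in\mathcal C_J).\tag{4.2}$$
Thus $\gamma_J$ measures the angle between the edge and the cells, and $r_J$ is a distance over which this angle stays comparable.

**Lemma 4.2** *There is a family of pieces with the following properties. For every column $i$, the intervals with $i\in\mathcal C_J$ have bounded overlap, and their cutoffs sum to one on the part of the column inside $[1/20,19/20]^2$. Moreover,*
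$$\sum_J|J|\,r_J^{-1/2}\le C,\qquad\sum_J\Big(\frac\sigma h+\frac b{|J|}\Big)\le\frac{C\log m}h.\tag{4.3}$$
*In particular, $\sum_J|J|\le C$.*

**Proof of Lemma.** For the square frame, $h\|v\|_i\ge1$. For a vertical fragment, $h\|v\|_i\ge|1-\theta_ig'|\ge1/2$. In these cases one piece serves all the columns, with $J=[0,1]$ and $\gamma_J=r_J=1$.

It remains to treat a horizontal fragment in the sawtooth frame, where $\beta=b^{2s-2}$. Each piece will serve a single column. Let $I_i=[(i-1)b,(i+1)b]$. We need only those $I_i$ that meet $[1/20,19/20]$, and their concentric triples $3I_i$ lie in $[0,1]$.

Between its jumps, $\theta-g'$ has derivative at least $A$. Let $Z_0$ consist of its jumps and zeros in $[0,1]$, together with 0 and 1. Then
$$\#Z_0\le C,\qquad|\theta(t)-g'(t)|\ge A\operatorname{dist}(t,Z_0).$$
Put $d_i=\operatorname{dist}(ib,Z_0)$.

*Columns with $d_i\ge4b$.* On $J=2I_i$ we have $|g'-\theta_i|\ge Ad_i/2$. So (4.2) holds with $\gamma_J=r_J=d_i$. These pieces contribute at most $C\sum_{k\le1/b}b\,(kb)^{-1/2}\le C$ to the first sum in (4.3).

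*Columns with $d_i<4b$.* There are $O(1)$ of these. Fix one and put
$$\gamma(t)=\beta+|g'(t)-\theta_i|\asymp h\|v(t)\|_i.$$
Divide $3I_i$ into $O(1/b)$ intervals of length at most $b^2$. On each of them, let $q$ be the Taylor polynomial of degree $s-2$ of $g'-\theta_i$ at an endpoint. Then
$$|g'-\theta_i-q|\le A\beta,\qquad|g''-q'|\le A\beta/b^2.$$
It follows that $\gamma\asymp|q+\sqrt{-1}\,\beta|$. Logarithmic differentiation gives
$$|q'(t)|\le C\gamma(t)\sum_z|t-z|^{-1},$$
where $z$ runs over the at most $s-2$ complex roots of $q+\sqrt{-1}\,\beta$.

Let $Z$ contain the endpoints of all the small intervals and the real parts of all these roots. Then $\#Z\le C/b$, and on $3I_i$ we have $\operatorname{dist}(t,Z)\le b^2$ and $|g''|\le C\gamma/\operatorname{dist}(t,Z)$. Also $|g''|\le A\le A\gamma/\beta$. Hence
$$|g''(t)|\le C\gamma(t)/r(t),\qquad r(t):=\beta+\operatorname{dist}(t,Z).$$
Integrating over the $b^2$-neighborhood of each point of $Z$ gives
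$$\int_{3I_i}r^{-1/2}\le Cb\,\#Z\le C,\qquad\int_{3I_i}r^{-1}\le\frac{C\log m}b.\tag{4.4}$$

The function $r$ is 1-Lipschitz and at most $2b^2$. A Whitney partition of unity on $I_i$ therefore gives intervals $J\subset3I_i$ of bounded overlap, with $r\asymp|J|$ on $J$. Since $|\gamma'|\le|g''|\le C\gamma/r$, the function $\gamma$ varies by a bounded factor on each $J$. So (4.2) holds with $r_J=|J|$ and $\gamma_J=\min_J\gamma$. By (4.4), $\sum_J|J|^{1/2}\le C$, which completes the first bound in (4.3).

Altogether there are $O(b^{-1}\log m)$ pieces, each of length at least $c\beta$. As $\sigma\le b$, the second bound follows. ∎

### 4.2 Decomposition into bumps

Fix a piece. We describe the decomposition for a horizontal fragment; for a vertical one, exchange the coordinates. Put $\kappa=\sup_J|g''|$. For $\tau=\sigma,\sigma/2,\dots$, let
$$l_\tau=\min\big(\sigma,\ |J|,\ (\tau/\kappa)^{1/2}\big),$$
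where the last entry is omitted if $\kappa=0$. Note that $l_\tau\le l_{2\tau}\le\sqrt2\,l_\tau$.

Continue $g|_J$ by its tangent lines and convolve with an even mollifier of width $l_\tau$. On $J$, the result $g_\tau$ obeys
$$|g_\tau-g|\le C\tau,\qquad|g_\tau'-g'|\le C\tau/l_\tau,\qquad|g_\tau^{(k)}|\le C\tau l_\tau^{-k}\quad(2\le k\le D).\tag{4.5}$$
Let $H$ be smooth, equal to 0 on $(-\infty,-1]$ and to 1 on $[1,\infty)$, and put
$$H_\tau(x)=H\big((x_2-g_\tau(x_1))/\tau\big).$$
Let $\tilde F$ be an even mollification of $F$ at scale $\sigma$. Then $|F-\tilde F|\le C\sigma^2$, and the derivatives of order $k\le D$ of $\tilde F$ and $Pf$ are $O(\sigma^{-k})$.

We stop at a dyadic scale
$$\tau_J\asymp h\,m^{-1}r_J^{-1/2}.$$
It lies between $cm^{-2}$ and $C/m$, so $O(\log m)$ scales occur. Multiply by $\zeta_J$ the identity
$$(I-P)f=(\tilde FH_\sigma-Pf)+\sum_{\tau_J\le\tau<\sigma}\tilde F\,(H_\tau-H_{2\tau})+(f-\tilde FH_{\tau_J}).$$

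The last term is bounded, and it is $O(\sigma^2)$ outside the band $|x_2-g(x_1)|\le C\tau_J$. The first term is $O(\sigma^2)$ outside the band $|x_2-g(x_1)|\le C\sigma$, because $P$ is local and reproduces affine functions. Split the first term into a near part and a far part with a smooth cutoff in $(x_2-g_\sigma(x_1))/\sigma$. The far part and the last term together form a remainder $e_J$, supported over $J$, with
$$\|e_J\|_2^2\le C|J|(\tau_J+\sigma^4).\tag{4.6}$$

What is left is one term for each dyadic $\tau\in[\tau_J,\sigma]$, supported in the band $|x_2-g(x_1)|\le C\tau$. Cut this term with a smooth partition of unity in $x_1$ at scale $l=l_\tau$. This gives $O(|J|/l)$ functions. By (4.5) and $\kappa l^2\le\tau$, each of them is a $K$-bump for
$$K=\{y_1\,l\,v(t)+y_2\,(0,\tau):y\in S\},$$
where $t\in J$ is any point of its $x_1$-support. We have $|K|=4l\tau$ and $\operatorname{diam}K\le C(l+\tau)\le C\sigma$.

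### 4.3 Piecing up

In column $i$, let $a'$ be the coefficients of the sum of the bumps, and $a''$ those of the sum of the remainders, over the pieces with $i\in\mathcal C_J$. Bounded overlap, (4.6) and (4.3) give
$$\|a''\|_{\ell_2}^2\le C\sum_J|J|(\tau_J+\sigma^4)\le Ch/m.$$

Now take one bump and a column $i\in\mathcal C_J$, and put $\rho_i=\max_{v\in K}\|v\|_i$. By (4.2),
$$c\,l\gamma_J/h\le\rho_i\le C(l+\tau)/h.$$
Multiply the bump by a window $w_Q$ of this column and pull it back by $T_Q$. The result is a $K'$-bump with $K'\subset S$, $\operatorname{diam}K'\asymp\min(1,\rho_i)$ and $|K'|\le|K|/(bh)$. By Lemma 2.2, the $p$th powers of its coefficients in $Q$ sum to at most
$$C\min(1,\rho_i)^{p/2-1}(l\tau)^{p/2}.\tag{4.7}$$
Since $p<1$, these contributions can be added to bound $\|a'\|_{\ell_p}^p$. The bump meets $O(1+\sigma/b)$ columns, and $O(1+\rho_i)$ cells in column $i$.

*Columns with $\rho_i>1$.* These contribute at most $C(1+\sigma/b)(l+\tau)/h$ for each bump. As $\tau/l\le C(1+\sigma/|J|)$, the bumps of one piece at one scale contribute at most
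$$C(1+\sigma/b)(|J|+\sigma)/h.$$
By (4.3), the total is $O(N\log^2m)$.

*Columns with $\rho_i\le1$.* If there is such a column, the horizontal extent of the bump is $O(b)$. So these columns account for $O(1)$ cells.

Suppose first that $l=\sigma$ or $l=|J|$. We bound (4.7) by $C/\rho_i\le Cb/l$. One piece at one scale then contributes at most $C(|J|b/\sigma^2+b/|J|)$. The total is again $O(N\log^2m)$.

Suppose next that $l=(\tau/\kappa)^{1/2}$. By (4.2), $\gamma_Jl^2\ge c\,r_J\tau$. One piece at one scale contributes at most
$$C\frac{|J|}l\Big(\frac h{l\gamma_J}\Big)^{1-p/2}(l\tau)^{p/2}\le C|J|\Big(\frac h{r_J}\Big)^{1-p/2}\tau^{p-1}.$$
The sum over $\tau\ge\tau_J$ is geometric, and it is at most
$$C|J|\,r_J^{-1/2}\,m\,(h/m^2)^{p/2}.$$
The first bound in (4.3) sums this over $J$.

Finally, (4.1) and $h\ge1/m$ give
$$N\log^2m\le Cm^{1-3p/2}\le Cm\,(h/m^2)^{p/2}.$$
Proposition 4.1 is proved. ∎

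The same splitting holds for a sum of at most $A$ fragments. Keep all the coarse coefficients and the positions of the $\lfloor m/2\rfloor$ largest entries of $a'$. Then
$$\operatorname{tail}_m(a(f))\le Cm^{1-2/p}\|a'\|_{\ell_p}^2+2\|a''\|_{\ell_2}^2\le Ch/m.$$
The canonical dual has upper frame bound $B$, so $\|f-f_m\|_2^2\le B\operatorname{tail}_m(a(f))$. This proves Theorems 3.1(ii) and 3.2(iii).

## 5 Proof of the Lower Bounds

Fix an arbitrary monoscale ridge frame. Call $\phi$ a *witness* if a fixed positive multiple of $\phi$ is a sum of at most four fragments and
$$\operatorname{tail}_{4m}(a(\phi))\ge c\|\phi\|_2^2.$$

**Lemma 5.1** *If $\phi$ is a witness, then $\min(\mathcal E,\mathcal T)\ge c\|\phi\|_2^2$.*

**Proof of Lemma.** The number $\operatorname{tail}_n(a)^{1/2}$ is the distance from $a$ to the sequences with at most $n$ nonzero entries. Thus
$$\operatorname{tail}_{4m}(a_1+\dots+a_4)^{1/2}\le\sum_j\operatorname{tail}_m(a_j)^{1/2},$$
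which gives the bound on $\mathcal T$. If $\mathbf S$ is the frame operator, then
$$\operatorname{tail}_m(a(\phi))=\langle\phi-\phi_m,\mathbf S\phi\rangle\le B\|\phi-\phi_m\|_2\|\phi\|_2.$$
A fixed multiple of $\phi$ belongs to $\mathcal F_s(A)$, so this gives the bound on $\mathcal E$. ∎

Our witnesses are supported in $[1/4,3/4]^2$ and are combinations of indicators as in (2.1). Multiplying each indicator by a small fixed $F$ that is constant on this square turns it into a fragment.

To remove the coarse layer, let $\tilde a$ be the sequence $\langle\phi,w_Q\psi_{Q,\alpha}\rangle$, restricted to any set of cells. Then
$$\operatorname{tail}_{4m}(a(\phi))^{1/2}\ge\operatorname{tail}_{4m}(\tilde a)^{1/2}-B^{1/2}\|P\phi\|_2.\tag{5.1}$$

Let $\Omega=[2/5,3/5]^2$. Call a set $\mathcal Q'$ of cells *heavy* if
$$\sum_{Q\in\mathcal Q'}\int_\Omega w_Q^2\ge|\Omega|/2=1/50.$$
Any set of cells is heavy or has a heavy complement.

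### 5.1 Wide cells and small cells

**Lemma 5.2** *Let $\mathcal Q'$ be heavy.*

*(i) If its cells have width at least $h\in[1/m,1]$, there is a witness with $\|\phi\|_2^2\asymp h/m$.*

*(ii) There is a constant $c_1>0$ such that, if its cells have area at most $c_1m^{-3/2}$, there is a witness with $\|\phi\|_2^2\asymp m^{-1/2}$.*

**Proof of Lemma.** Let $\varepsilon$ be a small constant. Take $\eta=\varepsilon h/m$ in (i) and $\eta=\varepsilon m^{-1/2}$ in (ii). Put $\phi=\Phi(\cdot-z)$, with $z$ uniform in $[3/10,7/10]^2$. The three translated curves in (2.1) obey the bounds of the model on $[0,1]$.

The ratio $\sum_{Q\in\mathcal Q'}\|w_Q\phi\|_2^2/\|\Phi\|_2^2$ lies in $[0,1]$, and by Fubini its mean is at least $1/8$. It is therefore at least $1/16$ with probability at least $1/16$. Next, $\langle\phi,\varphi_k\rangle$ is a convolution evaluated at $z$. Plancherel's theorem and (2.5) give
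$$E\|P\phi\|_2^2\le Cm\|\widehat\Phi\|_\infty^2\le Cm\eta^3\le C\varepsilon^2\eta.$$
By Markov's inequality, there is a $z$ for which, with $\tilde a$ restricted to $\mathcal Q'$,
$$\|\tilde a\|_{\ell_2}^2\ge c\eta,\qquad\|P\phi\|_2^2\le C\varepsilon^2\eta.\tag{5.2}$$
These constants do not depend on $\varepsilon$.

In case (i), write $\psi_{Q,\alpha}=\pi(u\cdot x)$. The upper frame bound gives $\|\psi_{Q,\alpha}\|_{L_2(Q^*)}^2\le B$. Every line meeting $Q$ crosses $Q^*$ in a segment of length at least $2h/3$. Hence $\int_{u\cdot Q}\pi^2\le C/h$. The window is $(C/h)$-Lipschitz and $\eta\le h^2$, so (2.3) yields
$$|\tilde a_{Q,\alpha}|^2\le C\eta^2/h.$$
Any $4m$ entries of $\tilde a$ thus have energy at most $C\varepsilon\eta$.

In case (ii), any $4m$ entries belong to at most $4m$ cells. As $|w_Q\phi|\le1$, their energy is at most $4Bc_1m^{-1/2}$. This is $4B\varepsilon\eta$ if we take $c_1=\varepsilon^2$.

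In both cases, (5.1) and (5.2) show that $\phi$ is a witness once $\varepsilon$ is small. ∎

### 5.2 Long cells

**Lemma 5.3** *Suppose that $w_Q(x_0)^2\ge1/(200B)$ for some $x_0\in\Omega$, and that the integer $n\ge1$ obeys*
$$n^3\le m,\qquad h_Q\,n^{s-1}\le C\,b_Q^s.\tag{5.3}$$
*Then there is a witness with $\|\phi\|_2^2\asymp|Q|\,n/m$.*

**Proof of Lemma.** Let $e_1,e_2$ be the principal directions of $Q$ corresponding to $b_Q,h_Q$. For constants $\lambda,\lambda'\in(0,1)$, put
$$U(y)=x_0+\lambda(b_Qy_1e_1+\lambda'h_Qy_2e_2).$$
The function $w=w_Q\circ U$ is $B\lambda$-Lipschitz. Fix $\lambda$ so small that $|w|\ge c$ on $3S$ and $U(3S)\subset[1/4,3/4]^2$. In particular, $U(3S)\subset Q$.

We place $n$ small ribbons along a parabola. Let $\eta=\varepsilon n^2/m$, so that $\eta\le\varepsilon/n$. For $0\le i<n$ and $0\le z\le1/2$, set
$$y^i=\big(i/n,\ (i/n)^2+z\big),\qquad\Phi_i(y)=\Phi(n(y-y^i)),\qquad\phi_i=\Phi_i\circ U^{-1}.$$
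The $\Phi_i$ have disjoint supports in $2S$. Our candidate is $\phi=\sum_i\omega_i\phi_i$, with signs $\omega_i=\pm1$.

*Admissibility.* Take a smooth $\tilde\chi$ supported in $(-1/2,1/2)$ and equal to 1 on $[-1/20,1/20]$. Let $G(t)$ be the function
$$z+t^2+\sum_i\tilde\chi(nt-i)\big[n(t-i/n)^2+(i/n)^2-t^2\big],$$
multiplied by a fixed compactly supported cutoff equal to 1 on $[-2,2]$. Its graph contains the central curves of all the ribbons. For a set $I$ of indices, put
$$G_I^\pm(t)=G(t)\pm\frac\eta n\sum_{i\in I}\chi(nt-i).$$
Apply (2.1) to $I=\{i:\omega_i=1\}$ and to its complement, and subtract. The terms with $G$ cancel. Thus $\sum_i\omega_i\Phi_i$ is a combination of four indicators $1_{\{y_2>G_I^\pm(y_1)\}}$, with coefficients $\pm1$ that sum to zero.

For $1\le j\le s$, the $j$th derivatives of the $G_I^\pm$ are $O(n^{j-1})$. The images of their graphs under $U$ are graphs over the axis $e_1$. By (5.3) and $b_Q\le B$, the $j$th derivatives of these graphs are at most
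$$C\lambda'h_Q\,n^{j-1}b_Q^{-j}\le C\lambda'.$$
Fix $\lambda'$ small. The four curves are then admissible graphs over the coordinate axis nearest to $e_1$. If their upper and lower sides are exchanged in the process, the combination only changes sign. Hence a fixed multiple of $\phi$ is a sum of four fragments. Moreover, $|\det U|\asymp|Q|$ and
$$\|\phi\|_2^2\asymp|Q|\,\eta/n=\varepsilon|Q|\,n/m.$$

*Correlation with one ridge function.* Write $\psi_{Q,\alpha}\circ U=\pi(u\cdot y)$, and restrict $\pi$ to the projection $u\cdot2S$. Lines meeting $2S$ cross $3S$ in segments of length at least 2, so $\int\pi^2\le C/|Q|$. Rescaling (2.4) gives
$$|\mathcal R_u(w\Phi_i)(t)|\le V(t-t_i),\qquad V(t)=\frac{C\sqrt\eta}n\Big(1+\frac{n|t|}\eta\Big)^{-3/2},$$
where $t_i=u\cdot y^i+t_u/n$.

Up to a common constant, $t_i=u_1(i/n)+u_2(i/n)^2$. These numbers split into at most two sets, each separated by $1/(4n^2)$. Indeed, if $|u_2|\ge1/4$, split at the vertex of the quadratic. If $|u_2|<1/4$, its derivative has modulus at least $1/4$ on $[0,1]$.

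Since $\eta/n\le n^{-2}$, it follows that
$$\sup_t\sum_iV(t-t_i)\le C\eta^{1/2}/n,\qquad\|V\|_1\le C\eta^{3/2}/n^2.$$
Put $a_{\alpha,i}=\langle\phi_i,w_Q\psi_{Q,\alpha}\rangle$. The Cauchy–Schwarz inequality now gives, for every $\alpha$,
$$\sum_ia_{\alpha,i}^2\le C|Q|^2\|V\|_1\int\pi(t)^2\sum_iV(t-t_i)\,dt\le\frac{C|Q|\eta^2}{n^3}\le\frac{C\varepsilon\|\phi\|_2^2}m.\tag{5.4}$$

*Choice of signs and height.* We use a hypercube of perturbations, a device familiar from [8]. Take independent uniform signs $\omega_i$, and take $z$ uniform among the multiples of $2\eta/n$ in $[0,1/2]$.

The coefficients in $Q$ are $\tilde a_\alpha=\sum_i\omega_ia_{\alpha,i}$. By (5.4) and the upper frame bound,
$$E\sum_\alpha\tilde a_\alpha^4\le3E\sum_\alpha\Big(\sum_ia_{\alpha,i}^2\Big)^2\le C\varepsilon\|\phi\|_2^4/m.$$
As both $i$ and $z$ vary, the functions $\phi_i$ are orthogonal, and each has squared norm $\|\phi\|_2^2/n$. There are at least $n/(4\eta)$ values of $z$, and $P$ has rank at most $m$. Therefore
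$$E\|P\phi\|_2^2\le\frac{4\eta}n\cdot m\cdot\frac{\|\phi\|_2^2}n=4\varepsilon\|\phi\|_2^2.$$

Choose $(\omega,z)$ for which both quantities are at most three times these bounds. By Cauchy–Schwarz, any $4m$ entries of $\tilde a$ have energy at most $C\sqrt\varepsilon\,\|\phi\|_2^2$. On the other hand,
$$\|\tilde a\|_{\ell_2}^2\ge B^{-1}\|w_Q\phi\|_2^2\ge c\|\phi\|_2^2.$$
By (5.1), $\phi$ is a witness once $\varepsilon$ is small. ∎

### 5.3 Piecing up

**Proof of Theorem 3.1(i).** Put $h=M^{-1+1/(2s)}$, which lies in $[1/m,1]$. If the cells of width at least $h$ form a heavy set, Lemmas 5.2(i) and 5.1 give the result.

Otherwise the cells of width less than $h$ form a heavy set. Since $\sum_Q(1/M+|Q|/B)\le2$, one of them obeys
$$\int_\Omega w_Q^2>\frac1{200}\Big(\frac1M+\frac{|Q|}B\Big).$$
For this cell, $w_Q^2\ge1/(200B)$ somewhere in $\Omega$, and $|Q|\ge1/(200M)$. Consequently
$$b_Q\ge\frac c{Mh}=c\,M^{-1/(2s)}.$$
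Take $n=\lfloor M^{1/(2s)}\rfloor$. Then $n^3\le n^{2s-1}\le1/h\le m$, and
$$h_Q\,n^{s-1}\le M^{-1/2}\le Cb_Q^s.$$
Lemma 5.3 gives a witness of squared norm at least $cn/(Mm)\asymp h/m$. Lemma 5.1 finishes the proof. ∎

**Proof of Theorem 3.2(i) and (ii).** Part (i) follows from Lemmas 5.2(i) and 5.1, applied to the set of all cells.

For (ii), put $h=(c_1/4B)^{1/2}m^{-3/4}$. If the cells of width at least $h$ form a heavy set, we obtain the bound $ch/m\asymp m^{-7/4}$. Otherwise the remaining cells form a heavy set. Their areas are at most $4Bh^2=c_1m^{-3/2}$, so Lemma 5.2(ii) gives the larger bound $cm^{-1/2}$. ∎

## 6 Discussion

### 6.1 The original construction

Theorem 3.2(i) shows that the exponent $3/2$ of [3] cannot be raised by other ridge profiles, by another coarse space of dimension at most $m$, or by assuming more derivatives of the edge. Theorem 3.2(iii), with $h\asymp m^{-1/2}$, shows that this exponent already holds for $C^2$ edges and for superpositions of crossing edges, when the generating functions are smooth enough. This confirms part of what is anticipated in [3, Section 5.2]. We have not treated corners.

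### 6.2 Scope of the lower bounds

The lower bounds on coefficient tails hold for images with a single edge. The lower bounds on the reconstruction error use up to four nearly coincident edges, which our model allows. Both concern frame coefficients and their thresholding. We do not bound the error of arbitrary $m$-term combinations of the frame elements.

### 6.3 Refinements

Like the frame of [3], the sawtooth frame is tuned to $m$. It also uses the smoothness $s$ and the bound $A$, but nothing else about the image. The lower bound holds up to $M=m^{2s/(2s-1)}$, where it equals $cm^{-2}$, while the upper bound stops short of this endpoint by an arbitrarily small power. The exact rate at the endpoint remains open, as do the rates for curved cells and for edges rougher than $C^2$.
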